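# A rescaling proof of the degeneracy trade-off for perturbed equilibrium observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of explaining observed equilibria by a game that is not close to a constant one. Ziani, Chandrasekaran, and Ligett bound the growth of the payoff perturbations such an explanation needs, using a duality framework. We obtain both of their bounds, with the same constants, from one rescaling and the triangle inequality. The proof applies to all observations and to rectangular games, and we show by example that both bounds are attained. We also correct their Euclidean recovery bound.

## 1 Introduction

This paper concerns an observer who sees correlated equilibria of several perturbed copies of an unknown game. If no payoffs are observed, a constant game explains the data perfectly. Ziani, Chandrasekaran, and Ligett [6] exclude this explanation by requiring the equilibrium inequalities to hold with total slack $\varepsilon>0$. They then ask how $P(\varepsilon)$, the least sum of squared perturbations that achieves this slack, depends on $\varepsilon$. Their trade-off theorem says that one value $P(\varepsilon_0)$ confines all later values between two explicit parabolas.

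Our approach is to read $\sqrt{P(\varepsilon)}$ as the distance between two sets, one that dilates with $\varepsilon$ and one that is a fixed cube. The constant in the theorem is the radius of that cube.

### 1.1 Summary of results

We first specify which statement we prove. The arXiv source of [6] contains two statements labelled as theorems. Both are in the section "Finding consistent games without additional information," which is switched off in the compiled version of March 2017. The first computes a dual program and serves as the tool for the second, the trade-off theorem. We take the second as the main theorem.

In Section 3 we prove it (Theorem 1), without its restrictions to square games and to $\varepsilon_0$ above the degeneracy threshold. The proof needs only Program (1) and uses no lemma. Examples 1 and 2 show that each bound can hold with equality.

We also treat the four numbered results of the compiled version. Section 4 covers the two recovery bounds. The Euclidean one, Lemma 2 of [6], is false as printed; we give a counterexample and a replacement with the best possible constant. Appendix A covers the description of the consistent set and its diameter.

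In Section 5 we extend the trade-off to other norms and to more players.

### 1.2 Related work

Sets of games compatible with observed play are studied by Beresteanu, Molchanov, and Molinari [2] in econometrics, and by Kuleshov and Schrijvers [4] for succinct games. Barbara et al. [1] give sample complexity bounds for estimating such sets.

The closest work is [6], together with Ziani's thesis [5] of the same title. The model, the programs, and the trade-off bounds all come from there. The route taken in [6] has four stages:

- a Slater-type sufficient condition for strong duality;
- a linear independence lemma that verifies this condition;
- a computation of the dual program and its KKT conditions;
- the derivation of the bounds.

Our proof needs none of the first three. The fourth is deferred to an appendix that is missing from the source, and we have not been able to consult it or the body of [5]. Our comparison is therefore with the displayed preparation, which is already several times longer than our whole proof. We know of no other proof of the theorem.

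Rescaling a feasible point is a standard device; for instance, [1] rescales payoff matrices to restore approximate equilibrium constraints. It is the natural argument for the lower bound, and we claim no novelty for that half. Our contribution is that, once payoffs are centered, the same step gives the upper bound with its exact constant. In Section 4 we combine an identity from [6] with the usual first-order optimality condition for projection onto a convex set [3, Section 4.2.3].

## 2 Model and setting

### 2.1 Players' behavior

Two players have $m_1$ and $m_2$ actions. The programs below separate by player, so we work with player 1; player 2 is symmetric. Let $G\in\mathbb R^{m_1\times m_2}$ be player 1's payoff matrix in the underlying game, and let $G^1,\dots,G^l$ be its perturbed versions. We treat matrices, and tuples of matrices, as vectors, with entrywise inner products and norms.

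In the $k$th perturbed game, play follows a probability distribution $e^k$ on action pairs.

**Definition 1.** For a payoff matrix $X$, the *slack* of action $i$ against action $i'$ in observation $k$ is

$$
s^k_{ii'}(X)=\sum_{j=1}^{m_2} e^k_{ij}\big(X(i,j)-X(i',j)\big).
$$

The distribution $e^k$ is a *correlated equilibrium* of the $k$th game if all $s^k_{ii'}(G^k)$ are nonnegative and the analogous inequalities hold for player 2.

In the notation of [6], $s^k_{ii'}(X)=-\langle\tilde e^k_{ii'},X\rangle$. Each slack is linear in $X$ and vanishes on constant matrices.

### 2.2 Observation model

The observer always sees $e^1,\dots,e^l$. There are three variants.

- With *no payoff information*, nothing else is seen.
- With *partial payoff information*, the expected payoffs $v^k=\langle e^k,G^k\rangle$ are also seen.
- With *payoff shifter information*, the observer knows shifts $\beta^k$, which are subtracted from $G^k$ before perturbations are measured.

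Perturbations are measured by one of

$$
d_2=\sum_{k=1}^l\|G^k-G\|_2^2,\qquad d_\infty=\max_k\|G^k-G\|_\infty .
$$

### 2.3 Non-degenerate explanations

With no payoff information, the observer normalizes the underlying game, chooses a total slack $\varepsilon\ge0$, and solves

$$
\begin{aligned}
P(\varepsilon)=\inf_{G,G^1,\dots,G^l}\quad &\sum_{k=1}^l\|G^k-G\|_2^2\\
\text{s.t.}\quad & s^k_{ii'}(G^k)\ge 0\quad\text{for all }k,i,i',\\
&\sum_{k,i,i'}s^k_{ii'}(G^k)=\varepsilon,\\
&0\le G\le 1 .
\end{aligned}
\tag{1}
$$

As in [6], the entrywise bounds apply to $G$ only. An infeasible program has value $+\infty$. The *degeneracy threshold* is $\varepsilon^*=\sup\{\varepsilon:P(\varepsilon)=0\}$. Constant games give $P(0)=0$, so $\varepsilon^*\ge0$.

## 3 Games without payoff information: what does non-degeneracy cost?

In this section we prove the trade-off and then show that it is tight.

### 3.1 Proving the trade-off

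**Theorem 1.** *Let $R=\frac12\sqrt{l\,m_1m_2}$. For any observations and all $0<\varepsilon_0\le\varepsilon$,*

$$
P(\varepsilon_0)\,\frac{\varepsilon^2}{\varepsilon_0^2}\;\le\;P(\varepsilon)\;\le\;\left(\Big(\sqrt{P(\varepsilon_0)}+R\Big)\frac{\varepsilon}{\varepsilon_0}-R\right)^2 .
$$

The theorem of [6] is the case $m_1=m_2=m$ and $\varepsilon_0>\varepsilon^*$, where $R=\sqrt l\,m/2$.

*Proof.* Subtracting $\frac12$ from every entry of $G,G^1,\dots,G^l$ changes neither the slacks nor the objective. Hence $\sqrt{P(\varepsilon)}$ is the Euclidean distance between the set $F(\varepsilon)$ of tuples $(G^1,\dots,G^l)$ satisfying the slack constraints of (1) and the cube

$$
B=\{(G,\dots,G):-\tfrac12\le G\le\tfrac12\}.
$$

Put $t=\varepsilon/\varepsilon_0\ge1$. The slacks are linear, so $F(\varepsilon)=tF(\varepsilon_0)$. If these sets are empty, all three terms in the theorem are $+\infty$. Otherwise, take any $x\in F(\varepsilon_0)$ and $y\in B$. Since $y/t\in B$ and $\|y\|_2\le R$,

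$$
t\sqrt{P(\varepsilon_0)}\;\le\;t\,\|x-y/t\|_2\;=\;\|tx-y\|_2\;\le\;t\,\|x-y\|_2+(t-1)R .
\tag{2}
$$

Taking the infimum over $x$ and $y$ gives

$$
t\sqrt{P(\varepsilon_0)}\le\sqrt{P(\varepsilon)}\le t\sqrt{P(\varepsilon_0)}+(t-1)R,
$$

and squaring finishes the proof. $\square$

The upper bound is constructive. An observer who has solved (1) at $\varepsilon_0$ can keep $G$ and replace each $G^k$ by $\frac12+t(G^k-\frac12)$. The result is feasible at $\varepsilon$ and satisfies the bound.

### 3.2 Can the bounds be improved?

Neither bound can be improved in general. Let $m_1=m_2=m$ be even, and choose signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$ with sum zero. Define a matrix $W$ and two distributions $e^+,e^-$ by

$$
W(i,j)=\frac{\sigma_i\sigma_j}{m},\qquad e^\pm_{ij}=\frac{1\pm\sigma_i\sigma_j}{m^2}.
$$

Then $\|W\|_2=1$, and each column of $e^\pm$ sums to $1/m$. The total slack of a matrix $X$ under $e^\pm$ is therefore

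$$
\sum_{i,j}\Big(m\,e^\pm_{ij}-\frac1m\Big)X(i,j)=\pm\langle W,X\rangle .
$$

Moreover, $e^\pm$ is supported on the largest entries of $\pm W$, so every slack of $\pm W$ under $e^\pm$ is nonnegative.

**Example 1 (upper bound).** Let every observation be $e^+$, and put $w=(W,\dots,W)$. Each $x\in F(\varepsilon)$ has $\langle w,x\rangle=\varepsilon$, so $\|x\|_2\ge\varepsilon/\sqrt l$. Thus $\|x-y\|_2\ge\varepsilon/\sqrt l-R$ for all $y\in B$. When $\varepsilon\ge lm/2$, equality holds at $x=(\varepsilon/l)w$ and $y=(m/2)w$. Hence

$$
\sqrt{P(\varepsilon)}+R=\varepsilon/\sqrt l\qquad\text{for all }\varepsilon\ge lm/2=\varepsilon^*,
$$

and the upper bound is an equality whenever $\varepsilon\ge\varepsilon_0\ge\varepsilon^*$.

**Example 2 (lower bound).** Let $l$ be even, with the first half of the observations equal to $e^+$ and the rest equal to $e^-$. Put $w=(W,\dots,W,-W,\dots,-W)$. Now $w$ is orthogonal to $B$, so $\langle w,x-y\rangle=\varepsilon$ for all $x\in F(\varepsilon)$ and $y\in B$. Thus $\|x-y\|_2\ge\varepsilon/\sqrt l$, with equality at $x=(\varepsilon/l)w$ and $y=0$. Hence $P(\varepsilon)=\varepsilon^2/l$, and the lower bound is always an equality.

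## 4 Games with partial payoff information: how accurate is recovery?

This section is independent of Theorem 1. With partial payoff information and $d\in\{d_2,d_\infty\}$, the observer solves

$$
\min_{G,G^1,\dots,G^l} d\qquad\text{s.t.}\quad s^k_{ii'}(G^k)\ge0,\quad\langle e^k,G^k\rangle=v^k\quad\text{for all }k,i,i'.
\tag{3}
$$

As in Lemmas 2 and 3 of [6], assume that $l=m_1m_2$ and that the matrix $E$ with rows $e^1,\dots,e^l$ is invertible. For $E^{-1}$ only, $\|\cdot\|_q$ denotes the induced operator norm.

**Lemma 1.** *Let $(G,G^1,\dots,G^l)$ be feasible for (3) with value at most $\delta$, and let $(\hat G,\hat G^1,\dots,\hat G^l)$ be optimal. Then*

$$
\|G-\hat G\|_\infty\le2\|E^{-1}\|_\infty\,\delta\quad\text{if }d=d_\infty,
\qquad
\|G-\hat G\|_2\le\|E^{-1}\|_2\sqrt\delta\quad\text{if }d=d_2 .
$$

*Proof.* Put $z=(G^k-G)_k$ and $\hat z=(\hat G^k-\hat G)_k$. The payoff constraints give $\langle e^k,G-\hat G\rangle=\langle e^k,\hat z^k-z^k\rangle$. Since $\|e^k\|_2\le\|e^k\|_1=1$, for $q\in\{2,\infty\}$ we have

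$$
\|G-\hat G\|_q\le\|E^{-1}\|_q\,\|E(G-\hat G)\|_q\le\|E^{-1}\|_q\,\|z-\hat z\|_q .
$$

For $d_\infty$, optimality gives $\|\hat z\|_\infty\le\|z\|_\infty\le\delta$, so $\|z-\hat z\|_\infty\le2\delta$.

For $d_2$, the feasible set is convex, so $\theta\mapsto\|\hat z+\theta(z-\hat z)\|_2^2$ is minimized over $[0,1]$ at $0$. Hence $\langle\hat z,z-\hat z\rangle\ge0$, and

$$
\|z-\hat z\|_2^2=\|z\|_2^2-\|\hat z\|_2^2-2\langle\hat z,z-\hat z\rangle\le\delta .\qquad\square
$$

The first bound is Lemma 3 of [6], by essentially the same argument. In place of the second, Lemma 2 of [6] asserts $\|G-\hat G\|_2\le\sqrt{2\|E^{-1}\|_2\,\delta}$. This follows from our bound when $\|E^{-1}\|_2\le2$, but it fails in general: the last step of its proof should have $\|E^{-1}\|_2^2$ under the root.

**Example 3.** Take $m_1=m_2=2$ and $E=\eta I+(1-\eta)J/4$, where $J$ is the $4\times4$ all-ones matrix and $0<\eta<1/8$. The rows of $E$ are distributions, and $\|E^{-1}\|_2=1/\eta$. Give player 2 zero payoffs throughout. Let $G(i,j)=(-1)^j$, and obtain $G^k$ by subtracting $\langle e^k,G\rangle=\pm\eta$ from every entry of $G$.

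All slacks vanish, every $v^k$ is zero, and $d_2=16\eta^2$, which we take as $\delta$. The all-zero tuple is optimal for (3), and its error is $\|G\|_2=2$. The printed bound is $\sqrt{32\eta}<2$.

**Remark 1.** The constant in our Euclidean bound is optimal. Take $E=I$, let every entry of $G$ be $-1$, and obtain $G^k$ by raising the $k$th entry to $0$. This tuple is feasible with all $v^k=0$ and $\delta=l$. The all-zero tuple is optimal, with error exactly $\sqrt\delta$.

## 5 Extensions

The proof of Theorem 1 uses three facts: $F(t\varepsilon_0)=tF(\varepsilon_0)$, the set $B$ is closed under shrinking toward the origin, and $B$ lies in the ball of radius $R$. It therefore applies unchanged in the following settings.

### 5.1 Other norms

Replace the objective of (1) by any norm of the tuple $(G^k-G)_k$, and call the optimal value $Q(\varepsilon)$. With $R=\max_{y\in B}\|y\|$, the chain (2) gives

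$$
tQ(\varepsilon_0)\le Q(t\varepsilon_0)\le tQ(\varepsilon_0)+(t-1)R\qquad(t\ge1).
$$

For $d_\infty$ we have $R=\frac12$, whatever the numbers of actions and observations.

### 5.2 More players

In a game with $N$ action profiles, let $j$ in Definition 1 range over the joint actions of the other players. Theorem 1 then holds with $R=\frac12\sqrt{lN}$.

## A The consistent set and its diameter

For completeness we prove Claim 1 and Lemma 1 of [6]. The arguments are theirs, in condensed form. Here a game includes both players' payoffs, $d_2$ is summed over the players, and $d_\infty$ is maximized over them.

A game $G$ belongs to the *consistent set* $S_d(\delta)$ if there are perturbed games that have the observed equilibria, match any observed payoffs, and satisfy $d\le\delta$ after any known shifts are removed. By this definition, $S_d(\delta)$ is exactly the projection onto $G$ of the set cut out by:

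- at most $l(m_1^2+m_2^2)$ linear equilibrium inequalities;
- at most $2l$ linear payoff equations;
- the condition $d\le\delta$, which is one convex quadratic inequality for $d_2$ and $4lm_1m_2$ linear inequalities for $d_\infty$.

Optimizing a linear function over $S_d(\delta)$ is thus a second-order cone program or a linear program of polynomial size.

Suppose $S=S_d(\delta)$ is nonempty, and let $c$ range over the $2m_1m_2$ payoff coordinates. Exchanging suprema and using the symmetry between $G$ and $H$ gives

$$
\sup_{G,H\in S}\|G-H\|_\infty=\max_c\ \sup_{G,H\in S}(G_c-H_c),
$$

where both sides may be infinite. The left side is the diameter of $S$. The right side is the largest of the values of $2m_1m_2$ programs of the kind above. It is the output of Algorithm 1 of [6], with the player subscript in that algorithm's last constraint read as $p$. $\square$
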